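\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{obs}[thm]{Observation}

\title{Caching Games with Many Treasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Multiple Caching Game} a searcher has to collect $d$ treasures from $n$ boxes, one per query, and she loses as soon as a query of at most $k$ boxes contains no treasure. If an adversary selects the treasure she receives, additional treasures never help her. We show that they do help if the treasure is selected uniformly at random, or by an ally. For all $n>k\ge2$ and all large enough $d$, both of these games have value exactly $k/n$, the same as with a single treasure.

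For fixed $k\ge 2$ and $n\to\infty$ we also determine how many treasures this takes: $n^{(1+o(1))n/(k-1)}$ with the random revealer, and $(\gamma_k+o(1))n$ with the cooperative one, for an explicit constant $\gamma_k$.
\end{abstract}

\section{Introduction}

P\'alv\"olgyi \cite{Pal} defined the Multiple Caching Game as a discrete counterpart of Alpern's Caching Game \cite{AFLC}, following work of Cs\'oka \cite{Cso}. The hider (he) puts $d$ treasures into $n$ boxes, any number into each. In every step the searcher (she) names at most $k$ boxes. If they are all empty, she loses. Otherwise one treasure is taken out of them, and she is told which box it came from. She wins when no treasure is left.

The rules must also say which treasure is taken out, and there are three standard choices. The \emph{adversary revealer} plays on the side of the hider. The \emph{random revealer} picks uniformly among all treasures in the queried boxes. The \emph{cooperative revealer} knows the allocation and follows a plan agreed with the searcher. Following J\'anosik, Mikl\'os, Simon and Z\'olomy \cite{JMSZ}, we write $v_M(n,d,k)$, $v_{Mr}(n,d,k)$ and $v_{Mc}(n,d,k)$ for her winning probability under optimal play in the three games. It is known that
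\begin{equation}\label{known}
v_M(n,d,k)\le v_{Mr}(n,d,k)\le v_{Mc}(n,d,k)\le
\min\left\{\frac kn,\ \frac{k^d}{\binom{n+d-1}{d}}\right\}.
\end{equation}
The bound $k/n$ comes from putting everything into one random box \cite[Claim 11]{Pal}, and the rest is \cite[Theorem 3.10]{JMSZ}.

P\'alv\"olgyi proved that all three values equal $k^d/\binom{n+d-1}{d}$ when $n$ is large in terms of $d$ and $k$, and he asked whether the revealer ever matters. The authors of \cite{JMSZ} showed that it does: for $(n,d,k)=(3,3,2)$ the values are $\frac35$, $\frac{12}{19}$ and $\frac23$. They also studied the adversary game with many treasures.

\begin{thm}[{\cite[Theorems 1.9 and 2.3]{JMSZ}}]\label{adversary}
For $n\ge k\ge2$, the value $v_M(n,d,k)$ is non-increasing in $d$, and it is bounded below by a positive constant depending only on $n$ and $k$.
\end{thm}

We ask what becomes of this monotonicity with the other two revealers: can more treasures make it easier to find all of them? P\'alv\"olgyi noted that monotonicity fails if each box may hold only one treasure, but for the present games the question does not seem to have been raised. With an ally, an example is easy to give.

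\begin{example}\label{ex}
Let $k\ge2$ and $d\ge n^2$, so that some box $a$ holds at least $n$ treasures. A random first query contains $a$ with probability $k/n$, and then the cooperative revealer takes a treasure from $a$. The searcher now pairs $a$ with each other box in turn. The revealer empties the other box, and then takes a treasure from $a$ to tell her to move on. Hence $v_{Mc}(n,d,k)=k/n$.
\end{example}

The random revealer cannot signal, so the searcher has to decide from statistical evidence when a box is empty. Our first main result is that she still reaches exactly $k/n$. It also locates the point where this happens, up to a factor $O(\log n)$ in the base.

\begin{thm}\label{random}
For every $k\ge2$ there are constants $c,C>0$ such that the following hold for all $n>k$.
\begin{itemize}
\item[(a)] If $d\ge (Cn\log n)^{(n-1)/(k-1)}$, then $v_{Mr}(n,d,k)=\frac kn$.
\item[(b)] If $2\le d\le (cn)^{(n-1)/(k-1)}$, then $v_{Mr}(n,d,k)<\frac kn$.
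\end{itemize}
\end{thm}

Below this threshold the value recovers at the following rate.

\begin{thm}\label{profile}
Fix $k\ge2$ and $0<\beta<1$. If $n\to\infty$ and $d=n^{(\beta+o(1))n/(k-1)}$, then
\[v_{Mr}(n,d,k)=\exp\left(-n^{1-\beta+o(1)}\right).\]
\end{thm}

Our second main result is that the cooperative game recovers essentially as soon as \eqref{known} allows. Let $\gamma_k$ be the positive solution of
\[\left(1+\tfrac1\gamma\right)(1+\gamma)^{1/\gamma}=k.\]
For instance, $\gamma_2\approx3.40$ and $\gamma_3\approx1.56$.

\begin{thm}\label{coop}
Fix $k\ge2$ and $\varepsilon>0$, and let $n$ be large enough in terms of $k$ and $\varepsilon$.
\begin{itemize}
\item[(a)] If $d\ge(\gamma_k+\varepsilon)n$, then $v_{Mc}(n,d,k)=\frac kn$.
\item[(b)] If $2\le d\le(\gamma_k-\varepsilon)n$, then $v_{Mc}(n,d,k)<\frac kn$.
\item[(c)] For every $d$, we have $v_{Mc}(n,d,k)\ge e^{-\varepsilon n}\min\left\{\frac kn,\ k^d/\binom{n+d-1}{d}\right\}$.
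\end{itemize}
\end{thm}

For $n\ge2k$, the bound \eqref{known} is below $k/n$ at $d=2$. So in this range neither $v_{Mr}$ nor $v_{Mc}$ is monotone in $d$, while $v_M$ never returns to $k/n$. We also obtain a quantitative answer to P\'alv\"olgyi's question.

\begin{cor}\label{gap}
Fix $k\ge2$. Each of the ratios $v_{Mr}/v_M$ and $v_{Mc}/v_{Mr}$ is at least $e^{\Omega(n)}$ as $n\to\infty$, for a suitable choice of $d=d(n)$.
\end{cor}

Theorem \ref{coop} suggests a stronger statement, which we leave open.

\begin{question}
Is the last inequality in \eqref{known} an equality for all $n\ge k$ and $d\ge1$?
\end{question}

Section \ref{sec:basic} collects notation and basic facts. We treat the random revealer in Section \ref{sec:random} and the cooperative revealer in Section \ref{sec:coop}.

\section{The Multiple Caching Game}\label{sec:basic}

Throughout, $k\ge2$ is fixed, $n>k$, and constants may depend on $k$. Logarithms are natural unless a base is shown. An allocation is a vector $x=(x_1,\dots,x_n)$ of non-negative integers with sum $d$. We write $N_d=\binom{n+d-1}{d}$ for the number of allocations.

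\begin{lemma}\label{gamma}
The constant $\gamma_k$ is well defined, and $\frac2{k-1}<\gamma_k<4$. If $d\ge\gamma_kn$, then $N_d\le k^d$. If $d/n$ tends to a limit in $(0,\gamma_k)$, then $k^d/N_d\le e^{-\Omega(n)}$.
\end{lemma}
\begin{proof}
The function $f(z)=(1+z)\log(1+z)-z\log z$ is strictly concave with $f(0)=0$. Hence $g(z)=e^{f(z)/z}=(1+1/z)(1+z)^{1/z}$ is strictly decreasing, and it goes from $\infty$ to $1$. We have $g(4)<2<g(2)$, and $g(\frac2{k-1})\ge\frac{k+1}2\cdot2>k$ for $k\ge3$. The other claims follow from the standard estimates $N_d\le e^{nf(d/n)}$ and, for $d=\Theta(n)$, $N_d=e^{nf(d/n)+O(\log n)}$.
\end{proof}

In the cooperative game, the monotonicity of Theorem \ref{adversary} is eventually reversed.

\begin{lemma}\label{increasing}
If $n+d\le k(d+1)$, then $v_{Mc}(n,d+1,k)\ge v_{Mc}(n,d,k)$.
\end{lemma}
\begin{proof}
Let each allocation $y$ of $d+1$ treasures send weight $y_i/(d+1)$ to the allocation obtained by deleting a treasure from box $i$. Every $y$ sends total weight $1$, and every allocation $x$ of $d$ treasures receives $\sum_i(x_i+1)/(d+1)\le k$. By Hall's theorem there is a map $\varphi$ that deletes one treasure from each $y$ and takes each value at most $k$ times.

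Against $y$, the searcher and the revealer play the $d$-treasure game as if the allocation were $\varphi(y)$. If they win it, she knows $\varphi(y)$. This leaves at most $k$ possible boxes for the last treasure, and she queries them all.
\end{proof}

\section{Random revealer}\label{sec:random}

In this section we put
\[\kappa=\frac{k-1}{n-1},\qquad \lambda=d^{\kappa}.\]
Note that $\kappa<1$ and $(\log n)^\kappa\le e^{k-1}$.

\subsection{The search strategy}

The searcher first looks for a box with very many treasures, which we call the \emph{anchor}. Any query containing the anchor is safe. She uses such queries to estimate the other boxes and reduce them to logarithmic size, and finally to sweep up what is left in them. Every additional non-empty box creates a small risk in the sweep, but it also gives her an additional route to the anchor. When $d$ is large, the gain is bigger than the risk.

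\begin{thm}\label{strategy}
There are constants $\lambda_0$ and $C_0$ with the following property. If $\lambda\ge\lambda_0$, the searcher has a strategy which, for every $s\ge0$, wins against every allocation with $s+1$ non-empty boxes with probability at least
\[\left(\frac kn+\frac{s}{4n^2}\right)e^{-s\xi},\qquad\text{where}\quad
\xi=\frac{C_0(\log (n\lambda))^{1+\kappa}}{\lambda}.\]
\end{thm}

We prove one lemma for each of the three phases, always assuming $\lambda\ge\lambda_0$. Since $d=\lambda^{(n-1)/(k-1)}$, a large $\lambda_0$ guarantees $d\ge e^{An}$ for any constant $A$ that we need. We use this below without comment. The searcher always knows the number of remaining treasures, which we denote by $R$.

Her opening consists of the first two moves of the strategy behind the lower bound in Theorem \ref{adversary}. The first query is a uniformly random $k$-set. The second consists of the box that gave the first treasure and $k-1$ uniformly random other boxes. The anchor $a$ is the box that gives the second treasure.

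\begin{lemma}\label{opening}
With probability at least $\frac kn+\frac s{4n^2}$, both queries succeed and the anchor still holds at least $dn^{-18}$ treasures.
\end{lemma}
\begin{proof}
This is clear for $s=0$, so let $s\ge1$. We may assume $x_1\ge d/n$. Let $E_1$ be the event that the first query contains box $1$. Let $E_2$ be the event that the first query succeeds without containing box $1$, and the second query contains box $1$. These events are disjoint, $P(E_1)=k/n$, and
\[P(E_2)\ge\frac{n-k}{n}\cdot\frac s{n-1}\cdot\frac{k-1}{n-1}\ge\frac{k-1}{k+1}\cdot\frac s{n^2}\ge\frac s{3n^2}.\]
Call a step \emph{poor} if its treasure comes from a box holding less than an $n^{-8}$ fraction of the treasures in the query. The probability that one of the two steps is poor is at most $2kn^{-8}\le\frac1{12n^2}$. Suppose that $E_1$ or $E_2$ occurs and neither step is poor. Then the second query contains at least $dn^{-9}-1$ treasures, so the anchor is left with at least $n^{-8}(dn^{-9}-1)-1\ge dn^{-18}$.
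\end{proof}

Put $L=\lceil100\log(n\lambda)\rceil$ and $H=10L$.

\begin{lemma}\label{trim}
Suppose the anchor holds at least $dn^{-18}$ treasures. With probability at least $1-1/\lambda$, the searcher can reach a position in which the anchor holds at least $de^{-85n}$ treasures and every other box holds at most $H$. If the other boxes are empty, her procedure always succeeds.
\end{lemma}
\begin{proof}
Write $y_j$ for the current content of box $j$. A \emph{test} of a box $j\ne a$ has parameters $\theta\in(0,1]$ and a positive integer $\ell$. It consists of querying $\{a,j\}$ exactly $\lceil\ell/\theta\rceil$ times, and it is \emph{positive} if at least $\ell$ treasures come from $j$. Let $p=y_j/(y_a+y_j)$ at the start of the test. The test \emph{errs} if it is positive and $p<\theta/4$, or if it is negative and $p>2\theta$.

If $y_a\ge\lceil\ell/\theta\rceil$, all queries of the test succeed, and the number of treasures from $j$ is hypergeometric. Its mean is at most $\ell/2$ if $p<\theta/4$, and at least $2\ell$ if $p>2\theta$. Chernoff's bounds remain valid for sampling without replacement \cite[Section 6]{Hoe}, so the test errs with probability at most $e^{-\ell/6}$. We analyse the procedure up to the first error, and bound the probability of an error at the end.

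\emph{The first pass.} Let $B=dn^{-18}/2$, $\theta=d^{-1/4}$ and $\ell=\lceil d^{1/4}\rceil$. The searcher takes the boxes $j\ne a$ in turn, and tests each until a test is negative. After a positive test, she first queries $j$ alone until she has taken at least $\theta B/4$ treasures from it since the start of that test.

As long as $y_a\ge B$, these single-box queries succeed, because $p\ge\theta/4$ implies $y_j\ge\theta B/4$. There are at most $n+4d/(\theta B)\le d^{1/3}$ tests, each of length at most $3d^{1/2}$. So the anchor loses at most $3d^{5/6}\le B$ treasures, and $y_a\ge B$ does hold throughout. After its negative test, a box holds at most $2\theta d=2d^{3/4}$ treasures.

\emph{The later passes.} Let $i_0\ge0$ be minimal with $20L\cdot2^{i_0}\ge2d^{3/4}$. She makes one pass for each $h=20L\cdot2^i$, in the order $i=i_0,\dots,0$. Note that $h\le4d^{3/4}$. At the start of the pass every box $j\neq a$ holds at most $h$ treasures, and the pass lowers this bound to $h/2$.

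Again she tests each box until a test is negative. Now $\ell=L$ and $\theta=h/(4R)$, with $R$ taken at the start of the test. After a positive test, she queries $j$ alone until she has taken at least $h/32$ treasures from it since the start of that test.

We claim that $y_a\ge Be^{-66n}$ throughout. While this holds, we have $y_a\ge2nd^{3/4}$, so $y_a\ge R/2$ and $R\ge h$. This has the following consequences.
\begin{itemize}
\item A positive test means $y_j\ge\theta y_a/4\ge h/32$. So the single-box queries succeed, and each box is tested at most $33$ times in the pass.
\item A negative test means $y_j\le2\theta R=h/2$.
\item A test has length at most $5LR/h\le10Ly_a/h=2^{-i-1}y_a$. So it multiplies $y_a$ by at least $1-2^{-i-1}\ge\exp(-2^{-i})$.
\end{itemize}
Altogether $y_a$ is multiplied by at least $\exp(-33n\sum_i2^{-i})\ge e^{-66n}$, which proves the claim by induction on the tests. At the end, $y_a\ge Be^{-66n}\ge de^{-85n}$ and the other boxes hold at most $10L=H$ treasures each.

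There are at most $\log_2d\le2n\log\lambda$ later passes. So some test errs with probability at most
\[d^{1/3}e^{-d^{1/4}/6}+66n^2(\log\lambda)\,e^{-L/6}\le1/\lambda.\]
A test of an empty box never errs.
\end{proof}

We call a treasure outside the anchor a \emph{stray}.

\begin{lemma}\label{sweep}
From the position reached in Lemma \ref{trim}, the searcher can win with probability at least $\exp(-O(sH^{1+\kappa}/\lambda))$.
\end{lemma}
\begin{proof}
Let $R_0$ be the number of remaining treasures, and put
\[\rho=\left\lfloor\left(\frac{R_0}{2nH}\right)^{1/(n-1)}\right\rfloor,\qquad R_i=2nH\rho^{\,n-1-i}\quad(1\le i\le n-1).\]
Then $R_i\le R_{i-1}/\rho$. We have $(R_0/(2nH))^\kappa=\Omega(\lambda H^{-\kappa})$ and $H^\kappa=O(\log\lambda)$. Therefore $\rho\ge4$, and $q=(2/\rho)^{k-1}$ satisfies $q\le\frac12$ and $q=O(H^\kappa/\lambda)$.

Label the boxes other than the anchor by the residues modulo $n-1$. In stage $i=1,\dots,n-1$, she queries the anchor and the boxes $i,\dots,i+k-2$ until $R=R_i$. There are fewer than $nH$ strays, so the anchor does not run out. Afterwards she queries only the anchor, and she wins if no stray is left.

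The treasures removed in stage $i$ form a uniformly random subset, of prescribed size, of the treasures in the query, and at most $R_i$ treasures survive. Inspect the strays in the query one at a time. Whatever happened to the earlier ones, the current stray is exchangeable with the treasures in the anchor, of which there were at least $R_{i-1}/2$ at the start of the stage. So its conditional probability of surviving the stage is at most $2R_i/R_{i-1}\le2/\rho$.

We can therefore couple the game with independent coins, one for each stray and each stage in which its box is queried. Each coin shows heads with probability $2/\rho$, and a stray survives such a stage only if its coin shows heads. Each box is queried in $k-1$ stages, and there are at most $sH$ strays. Hence all strays are removed with probability at least $(1-q)^{sH}\ge e^{-2qsH}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strategy}]
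Multiply the probabilities in the three lemmas. For $s\ge1$, the factor $1-1/\lambda\ge e^{-2s/\lambda}$ is absorbed into $e^{-s\xi}$. For $s=0$, the last two phases cannot fail.
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}(a)]
The hypothesis says that $\lambda\ge Cn\log n$. Since $s<n$, we have $\frac kn+\frac s{4n^2}\ge\frac kn\exp(\frac s{8kn})$. By Theorem \ref{strategy} and \eqref{known}, it is enough to show that $\xi\le\frac1{8kn}$.

As a function of $\lambda\ge\lambda_0$, the quantity $\xi$ is decreasing. At $\lambda=Cn\log n$ we have $\log(n\lambda)\le(3+\log C)\log n$, and so
\[\xi\le\frac{C_0\,e^{k-1}(3+\log C)^2}{Cn}.\]
This is at most $\frac1{8kn}$ if $C$ is large enough.
\end{proof}

\begin{remark}
The strategy can be played with queries of exactly $k$ boxes. In Lemma \ref{trim}, pad each query with boxes other than the anchor, and repeat it until a treasure comes from one of the intended boxes. That treasure is uniform among those in the intended boxes, and the extra removals preserve all the bounds in the proof. The final queries of Lemma \ref{sweep} can be padded arbitrarily.
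\end{remark}

\subsection{Hiding strategies}

For the upper bounds we turn the queries into digging, as P\'alv\"olgyi did when comparing the game with Alpern's Caching Game \cite[Observation 4]{Pal}. Give the treasures independent depths, exponentially distributed with mean $1$. Each box $i$ has a level $t_i$, initially $0$. During a query, the levels of the queried boxes grow at unit speed until one of them reaches a treasure, and this treasure is revealed. As the exponential distribution is memoryless, the revealed treasure is uniform among those in the query, given the past. So this is exactly the random revealer.

Against a fixed hiding distribution, we may assume that the searcher is deterministic.

\begin{proof}[Proof of Theorem \ref{random}(b)]
The hypothesis says that $1<\lambda\le cn$. Taking $c\le\frac1{2k+1}$, we may assume that $n\ge2k+1$ and $\lambda\le n$. The hider chooses a uniformly random ordered pair $(a,j)$ of distinct boxes. He puts $d-1$ treasures into $a$ and one into $j$.

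If the first query misses $a$, the searcher can only win if it contains $j$ and the second query contains $a$. The second query is then determined by $j$, so this happens for at most $k^2$ of the $n(n-1)$ pairs.

Now condition on a box $a$ in the first query. Let $Y$ be the largest depth in $a$, so that $EY=\sum_{i=1}^{d-1}1/i\le1+\log d$. Run her strategy with the lone treasure omitted, and stop just before the first query $Q$ that contains no treasure. All earlier queries contained $a$, so at this moment $\sum_{i\ne a}t_i\le(k-1)Y$. If $j\notin Q$ and the lone treasure is deeper than $t_j$, then the real game takes the same course, and she loses.

Let $S$ be a set of $n-k-1$ boxes outside $Q\cup\{a\}$. By Jensen's inequality, her conditional probability of losing is at least
\[\frac1{n-1}\,E\sum_{i\in S}e^{-t_i}\ \ge\ \frac{n-k-1}{n-1}\exp\left(-\frac{(k-1)(1+\log d)}{n-k-1}\right)\ \ge\ \frac1{2e}\,\lambda^{-1-\frac k{n-k-1}}\ \ge\ \frac{c_1}\lambda\]
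for a constant $c_1>0$, where the last step uses $\lambda\le n$. Therefore
\[v_{Mr}(n,d,k)\le\frac kn\left(1-\frac{c_1}\lambda+\frac k{n-1}\right),\]
and this is less than $k/n$ if $c\le c_1/(2k)$.
\end{proof}

With more strays, the hider can push the value much lower.

\begin{thm}\label{manystrays}
If $d\ge n$, then $v_{Mr}(n,d,k)\le\exp\left(-e^{-5k}(n-1)/\lambda\right)+2e^{-(n-1)}$.
\end{thm}
\begin{proof}
Let $r=n-1$. The hider puts $r$ strays into the boxes $1,\dots,r$, independently and uniformly, and he puts the other treasures into box $n$. Together with their depths, the strays are independent points of $\{1,\dots,r\}\times(0,\infty)$ with a common law $\mu$. The region dug so far has $\mu$-measure $\frac1r\sum_{i\le r}(1-e^{-t_i})$. If a query fails, we regard its boxes as dug out completely, and then continue digging in all the other boxes. In this way all strays are eventually found. Let $U_i$ be the measure of the dug region when the $i$-th stray is found, and put $U_0=0$.

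Condition on the depths in box $n$, and on everything up to the discovery of the $i$-th stray. The other strays are then independent, with law $\mu$ conditioned on the undug region. Until one of them is found, the dug region grows continuously, in a way that is already determined. So for $U_i\le u\le1$, the conditional probability that $U_{i+1}>u$ is $\left(\frac{1-u}{1-U_i}\right)^{r-i}$. This means that $U_1,\dots,U_r$ are distributed as the order statistics of $r$ independent uniform points of $[0,1]$. In particular, $P(U_r\le u)=u^r$.

Let $Y$ be the largest depth in box $n$, and let $Z$ be the sum of the depths of the strays. The queries answered from a given box have total duration at most the largest depth in that box. Also, a query answered from box $n$ contains at most $k-1$ other boxes. So if the searcher wins, the final levels satisfy $\sum_{i\le r}t_i\le(k-1)Y+kZ$.

We have $P(Y>\log d+r)\le e^{-r}$ and $P(Z>4r)\le e^{-2r}Ee^{Z/2}\le e^{-r}$. If she wins and neither of these events occurs, the average of $t_1,\dots,t_r$ is at most $\log\lambda+5k$. By convexity, $U_r\le1-e^{-5k}/\lambda$ in this case, and this has probability at most $\exp(-e^{-5k}r/\lambda)$.
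\end{proof}

\begin{proof}[Proof of Theorem \ref{profile}]
Here $\lambda=n^{\beta+o(1)}$. Theorem \ref{strategy} gives the lower bound $\frac kne^{-n\xi}$, and Theorem \ref{manystrays} gives an upper bound. Both are of the form $\exp(-n^{1-\beta+o(1)})$.
\end{proof}

\section{Cooperative revealer}\label{sec:coop}

Here the revealer uses the order of the treasures as a message. A simple signal of this kind already occurs in the solution of the $(3,3,2)$ game in \cite{JMSZ}. In our strategy, the treasures that the searcher already knows about are used to describe further ones. Storing information in the order of a multiset is also the idea behind bits-back coding of multisets \cite{STKMU}.

By a \emph{protocol} we mean a search strategy together with a rule for the revealer. The final protocols will not need any shared randomness.

\subsection{Sending messages}

A \emph{lane} is a list of treasures, each specified by its box.

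\begin{obs}\label{lanes}
Suppose the searcher knows $k$ lanes, of lengths $\ell_1,\dots,\ell_k$, and no box occurs in two lanes. Then she can safely collect exactly these treasures while receiving any one of $\frac{(\ell_1+\dots+\ell_k)!}{\ell_1!\cdots\ell_k!}$ messages.
\end{obs}
\begin{proof}
She always queries the next box of every unfinished lane. The revealer can then produce any interleaving of the lanes.
\end{proof}

\begin{mydef}
We say that \emph{$m$ bits of advice suffice} if each allocation can be assigned a string of $\lfloor m\rfloor$ bits so that some protocol always wins when the searcher is given this string in advance.
\end{mydef}

\begin{lemma}\label{advice}
Fix $\Gamma,\eta>0$. If $n$ is large enough and $d\le\Gamma n$, then $\eta n+\log_2\max\{1,N_d/k^d\}$ bits of advice suffice.
\end{lemma}
\begin{proof}
Call a box \emph{heavy} if it holds more than $\sqrt n$ treasures, and \emph{light} otherwise. Let $m$ be the number of treasures in light boxes. Put $F_i=\binom di(k-1)^i$, let $j_0$ be an index maximizing $F_i$, and let $j=\min\{m,j_0\}$. As $\sum_iF_i=k^d$, we have $F_{j_0}\ge k^d/(d+1)$. We claim that
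\begin{equation}\label{capacity}
N_m/F_j\le(d+1)\max\{1,N_d/k^d\}.
\end{equation}
For $m\ge j_0$ this follows from $N_m\le N_d$. For $m<j_0$, note that the ratio of consecutive terms of the sequence $N_i/F_i$ is $\frac{n+i}{(k-1)(d-i)}$, which increases with $i$. So $N_m/F_m$ is at most the larger of $N_0/F_0=1$ and $N_{j_0}/F_{j_0}$, and \eqref{capacity} follows.

Fix an integer $t\ge2\Gamma\log_2k/\eta$. The treasures will be collected in $t$ rounds, with $k$ lanes in each round. Cut the sequence of light boxes into $kt$ intervals, possibly empty, one for each lane of each round. The interval of a first lane should contain $(m-j)/t$ treasures, and every other interval should contain $j/(t(k-1))$. By cutting as soon as each cumulative target is reached, we achieve this with error at most $\sqrt n$ in every interval. Next, list the treasures of the heavy boxes in order, split them into $t$ portions as equally as possible, and add one portion to the first lane of each round.

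In every round the lanes use disjoint sets of boxes. Up to $O(\sqrt n)$, the first lane has length $(d-j)/t$ and the others have length $j/(t(k-1))$. By Observation \ref{lanes} and Stirling's formula, every round can carry $B$ bits, for an integer
\[B=\tfrac1t\log_2F_j+O(\sqrt n\log n),\qquad B\ge0.\]

The advice starts with a header of $O(\sqrt n\log n)$ bits. It lists $B$, the heavy boxes with their contents, the intervals, and the number of treasures in each interval. Let $A_i$ be the number of ways to distribute the listed numbers of treasures within the intervals of round $i$. Different combinations of these choices give different allocations of $m$ treasures, so $A_1\cdots A_t\le N_m$. Given the header, the lanes of round $i$ can be described by $b_i=\lceil\log_2A_i\rceil$ bits. Renumber the rounds so that $b_1\le\dots\le b_t$, and concatenate the descriptions into a string of length $b=\sum_i b_i$.

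The rest of the advice consists of the first $B+\max\{0,b-tB\}$ bits of this string. In each round the revealer sends the next $B$ bits, with padding once the string has ended. Before round $i$, the searcher therefore has the first
\[iB+\max\{0,b-tB\}\ \ge\ \frac it\,b\ \ge\ b_1+\dots+b_i\]
bits. She thus knows the lanes of round $i$ in time, and she wins.

Finally, $B\le\eta n/2+o(n)$ by the choice of $t$, and $b-tB\le\log_2\max\{1,N_d/k^d\}+o(n)$ by \eqref{capacity}. So the advice has at most the stated length.
\end{proof}

\begin{proof}[Proof of Theorem \ref{coop}(b), and of (c) for $d\le(\gamma_k+\varepsilon)n$]
For (c), apply Lemma \ref{advice} with $\eta=\varepsilon$. The searcher guesses the advice uniformly at random, and the revealer plays as if her guess were right.

For (b), we may assume $\varepsilon<\gamma_k$. The sequence $k^d/N_d$ is log-convex in $d$, since the ratio $k(d+1)/(n+d)$ of consecutive terms is increasing. It equals $k/n$ at $d=1$, and by Lemma \ref{gamma} it is less than $k/n$ at $d=\lfloor(\gamma_k-\varepsilon)n\rfloor$. Hence it is less than $k/n$ in between, and \eqref{known} applies.
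\end{proof}

To reach exactly $k/n$, the searcher has to manage without advice. We give one protocol for allocations with many treasures in large boxes, and another for allocations that are spread out.

\subsection{Concentrated allocations}

Fix an integer $K\ge4$, and give box $i$ the weight $w_i=(1-\frac1K)\max\{0,x_i-3K\}$. We call the allocation \emph{concentrated} if its total weight $W$ satisfies
\[W\ge\frac n{k-1}+\frac dK+1.\]
The next protocol refines Example \ref{ex} by letting several boxes share the task of signalling.

\begin{lemma}\label{concentrated}
For each box $a$ there is a deterministic protocol $\Pi_a$, starting after two treasures have been taken from $a$, with the following property. Every concentrated allocation has a box $a$ with $x_a\ge2$ for which $\Pi_a$ wins.
\end{lemma}
\begin{proof}
Arrange the boxes in a cycle. As in the cycle lemma \cite{DM}, start just after a minimum of the partial sums of $w_i-W/n$. This gives a box $a$ with $w_a+\dots+w_{a+r-1}\ge rW/n$ for all $1\le r\le n$. Split the boxes $a+1,\dots,a+n-1$, in this order, into groups $G_1,\dots,G_m$ of size $k-1$, where the last group may be smaller. Let $W_g$ be the total weight of $\{a\}\cup G_1\cup\dots\cup G_g$. Then
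\begin{equation}\label{cycle}
W_g>g\quad(0\le g<m),\qquad W_m\ge m+d/K.
\end{equation}
In particular $w_a>0$, so $x_a>3K$.

The basic operation is to \emph{read} a set $G$ of at most $k-1$ boxes, using a non-empty \emph{marker} box $z\notin G$. The searcher queries $G\cup\{z\}$ until she gets a treasure from $z$. Before giving her that treasure, the revealer treats each box of $G$ according to its current content $y$.
\begin{itemize}
\item If $y<K$, it gives her all $y$ treasures. She then knows that the box is empty.
\item If $y\ge K$, it gives her $K+u$ treasures, where $u=\lfloor y/K\rfloor-1$. She then knows that at least $(K-1)u$ remain. We call that many of the remaining treasures \emph{tokens}, and we call the box \emph{open}.
\end{itemize}
In either case the box yields at least $(1-\frac1K)\max\{0,y-2K\}$ tokens. For an untouched box $i$, this is at least $w_i$. Using a box with a token as the marker costs one token.

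She reads $G_1,G_2,\dots$ with marker $a$ until the first token appears. If there is no token before $G_g$ is read, then $w_a=W_{g-1}>g-1$. Hence $x_a\ge g+2$, and $a$ can indeed serve as the marker for $G_g$.

Suppose the first token appears in $G_g$. She spends one token to read $\{a\}$, which yields at least
\[\left(1-\tfrac1K\right)(x_a-2-g-2K)\ge w_a-g+1\]
tokens. She now has at least $W_g-g$ tokens. She reads the remaining groups in order, spending one token on each. After $G_{g'}$ she has at least $W_{g'}-g'$ tokens, so by \eqref{cycle} she never runs out, and she ends with at least $d/K$ tokens.

At most $d/K$ boxes are open. While at least two are open, she picks a box $z$ with a token and an open box $i\ne z$, and she repeats the query $\{i,z\}$. The revealer gives her all the treasures of $i$ that are not tokens, followed by a token from $z$. She then knows the exact content of $i$, which ceases to be open. Once at most one box is open, its content is determined by $d$. She now knows the whole remaining allocation and wins.

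If no token ever appears, then $w_a=W_m\ge m+d/K$. In this case $a$ has enough treasures to serve as the marker for all groups and all open boxes, and she wins in the same way.
\end{proof}

\subsection{Spread-out allocations}

Suppose that more than a $k^{-b}$ fraction of the boxes hold at least $b$ treasures. Pointing out such a box then costs fewer bits than its $b$ treasures can carry. Shannon's random coding argument turns this surplus into a growing supply of bits.

\begin{lemma}\label{spread}
Fix an integer $b\ge1$ and $\sigma,\delta>0$. There are $p,\eta>0$ such that for large $n$ there is a probability distribution on deterministic protocols with the following property. Suppose that at least $(1+\sigma)k^{-b}n$ boxes hold at least $b$ treasures. Then, with probability at least $p$, the searcher collects at most $\delta n$ treasures without losing, and receives a message of $\lfloor\eta n\rfloor$ bits. The message may be any function of the allocation that remains at the end.
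\end{lemma}
\begin{proof}
We may assume that $\delta\le\frac\sigma2k^{-b}$ and that $q=(1+\frac\sigma2)k^{-b}$ is less than $1$. Choose $\tau>0$ with $\alpha=k^bq^{1+\tau}>1$. Let $r_0\ge2$ be a large constant integer, put $r_{i+1}=\lceil(1+\tau)r_i\rceil$, and let $T$ be maximal with $kb(r_0+\dots+r_T)\le\delta n$. As the $r_i$ grow geometrically, $r_T=\Omega(n)$.

The protocol uses batches numbered $0,\dots,T$, where batch $i$ is a sequence of $kr_i$ boxes. A batch is \emph{valid} if its boxes are distinct, hold at least $b$ treasures each, and do not occur in earlier batches. At most $\delta n$ boxes are used in total, so a uniformly random choice of batch $i$ is valid with probability at least $q^{kr_i}$. Taking $b$ treasures from each of its boxes, a valid batch $i$ gives $k$ lanes of length $br_i$. By Observation \ref{lanes}, it can carry any one of
\[M_i=\frac{(kbr_i)!}{((br_i)!)^k}\ge\frac{k^{kbr_i}}{(kbr_i+1)^k}\]
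messages.

Batch $0$ is chosen uniformly at random. For each $i<T$ and each of the $M_i$ messages, we also choose in advance an independent uniformly random candidate for batch $i+1$. While batch $i$ is being collected, the revealer sends a message whose candidate is valid, if there is one. For large enough $r_0$,
\[M_iq^{kr_{i+1}}\ge\frac{q^k\alpha^{kr_i}}{(kbr_i+1)^k}\ge r_i.\]
So, given the earlier batches, there is no valid candidate with probability at most $e^{-r_i}$. Hence all batches are valid with probability at least $q^{kr_0}(1-\sum_ie^{-r_i})\ge q^{kr_0}/2$.

The last batch carries $\lfloor\log_2M_T\rfloor=\Omega(n)$ bits. The allocation left after this batch does not depend on the message, so the message may be any function of that allocation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{coop}(a)]
By Lemmas \ref{gamma} and \ref{increasing}, it is enough to treat $d=\lceil(\gamma_k+\varepsilon)n\rceil$. Since $\gamma_k>\frac2{k-1}$, we can fix $K\ge4$ and $\sigma>0$ with
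\[\gamma_k\left(1-\frac1{K-1}\right)-\frac{K}{(K-1)(k-1)}\ge\frac{1+3\sigma}{k-1}.\]
Let $s_b$ be the number of boxes with at least $b$ treasures. If the allocation is not concentrated and $n$ is large, then
\[\sum_{b=1}^{3K}s_b=\sum_i\min\{x_i,3K\}=d-\frac K{K-1}W\ge\frac{(1+2\sigma)n}{k-1}.\]
As $\sum_{b\ge1}k^{-b}=\frac1{k-1}$, there is a $b\le3K$ with
\begin{equation}\label{dense}
s_b\ge(1+2\sigma)k^{-b}n.
\end{equation}
For this $b$, the hypothesis of Lemma \ref{spread} still holds after any two treasures are removed. We apply that lemma with $\delta=\varepsilon/2$, and take $p$ and $\eta$ that work for all $b\le3K$.

To each $k$-set $Q$ we assign a \emph{plan}. It consists of a box $z$, a number $b\le3K$, and one of the deterministic protocols of Lemma \ref{spread} for this $b$. The first query $Q$ is uniformly random, and this is the only random move of the searcher. If the first treasure comes from box $a$, her second query is $\{a,z\}$.
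\begin{itemize}
\item If the second treasure also comes from $a$, she follows $\Pi_a$.
\item Otherwise she follows the protocol in the plan of $Q$, and uses the message as advice for the remaining allocation. At least $d-2-\delta n\ge\gamma_kn$ treasures remain, so $\eta n$ bits of advice suffice by Lemmas \ref{gamma} and \ref{advice}.
\end{itemize}

Against a concentrated allocation, $Q$ contains the box $a$ of Lemma \ref{concentrated} with probability $k/n$. The revealer then takes the first two treasures from $a$, and the searcher wins, whatever the plans are.

It remains to find plans that work for all other allocations. Choose the plans independently at random, with $z$ and $b$ uniform and the protocol drawn from the distribution in Lemma \ref{spread}. Fix an allocation that is not concentrated. By \eqref{dense}, at least a $k^{-3K}$ fraction of the boxes are non-empty, so at least this fraction of the sets $Q$ contain a treasure. For such a $Q$, the revealer takes the first treasure from the first non-empty box $a\in Q$, and the second from $z$ if possible.

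The searcher wins if $z$ is a non-empty box other than $a$, the number $b$ satisfies \eqref{dense}, and the protocol succeeds. This has probability bounded below by a positive constant, independently for different $Q$. By Chernoff's bound there is a constant $p'>0$ such that, except with probability $\exp(-\Omega(n^k))$, she wins for at least a $p'$ fraction of all sets $Q$. There are only $N_d=e^{O(n)}$ allocations and $k\ge2$, so one choice of plans achieves this against all non-concentrated allocations at once. For large $n$ we have $p'\ge k/n$. Together with \eqref{known}, this proves (a), and with it the remaining case of (c).
\end{proof}

\subsection{Comparing the three revealers}

\begin{proof}[Proof of Corollary \ref{gap}]
Let $d_0=\lfloor n/(k-1)\rfloor$. By Theorem \ref{adversary}, \eqref{known} and Lemma \ref{gamma}, we have $v_M(n,d,k)\le k^{d_0}/N_{d_0}\le e^{-\Omega(n)}$ for all $d\ge d_0$. On the other hand, $v_{Mr}(n,d,k)=k/n$ for large $d$ by Theorem \ref{random}(a). This settles the first ratio.

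For the second, take $d=4n$. Then $v_{Mc}(n,d,k)=k/n$ for large $n$ by Theorem \ref{coop}(a), because $\gamma_k<4$. Since $\lambda=(4n)^{(k-1)/(n-1)}$ is bounded, Theorem \ref{manystrays} gives $v_{Mr}(n,d,k)\le e^{-\Omega(n)}$.
\end{proof}

\end{document}
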